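\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vep}{\varepsilon}
\newcommand{\mix}{\beta_{\mathrm{mix}}}
\newcommand{\sca}{\mathrm{sc}}
\newcommand{\pca}{\mathrm{pc}}
\newcommand{\one}{\mathbf 1}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{\Large When is blockwise estimation necessary? A sharp threshold for scaled principal components with an over-estimated factor number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

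\begin{abstract}
The scaled principal component estimator of Barigozzi and Cho protects the common component of a factor model against over-estimation of the factor number. Its oracle rate in the maximum norm was proved for a blockwise variant, which computes the eigenvectors without the observations near each date. We determine when the full sample can be used instead. Consider $n$ series observed at $T$ dates, with pervasive factors, sub-exponential tails, absolute regularity coefficients at most $\exp(-ck^\beta)$, and an idiosyncratic covariance whose eigenvalues are bounded away from zero and infinity. With a bounded number of extra components, the full-sample estimator is consistent in the maximum norm in all such models if and only if $n\log^{2+2/\beta}T=o(T)$. Under this condition it attains the oracle rate, with no additional logarithm. Otherwise we construct a stationary model, with law depending on $T$, in which it fails with probability bounded away from zero, however it is tuned. The positive half rests on a bound for the leading principal component scores of a time series that needs no eigengap, no independence between coordinates and no concentration of quadratic forms.
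\end{abstract}

\section{Introduction}

Principal component (PC) analysis is the usual way of recovering the common component $\chi_t$ in the approximate factor model
\begin{equation}\label{eq:model}
x_t=\chi_t+\vep_t,\qquad \chi_t=\Lambda f_t,\qquad 1\le t\le T,
\end{equation}
where $x_t\in\R^n$, $f_t\in\R^r$ and $r$ is fixed. Since $r$ is hard to determine, users often choose a generous value $\wh r>r$. This costs little on average over series and dates \citep{onatski}. However, \citet{bc}, henceforth BC, showed that individual entries can suffer, because an extra eigenvector may concentrate on a few series.

Let $(\wh\mu_j,\wh w_j)$ be the eigenvalues, in decreasing order, and the unit eigenvectors of $T^{-1}\sum_t x_tx_t^\top$. The remedy of BC is the scaled PC estimator
\begin{equation}\label{eq:sc}
\wh\chi^{\sca}_t=\sum_{j=1}^{\wh r}\nu_j^{-2}\,\wh w_j\wh w_j^\top x_t,\qquad
\nu_j=\max\bigl\{1,\;c_w^{-1}\sqrt n\,\|\wh w_j\|_\infty\bigr\},
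\end{equation}
with a tuning constant $c_w$. The choice $c_w=\infty$ gives the ordinary PC estimator $\wh\chi^{\pca}$.

To analyse \eqref{eq:sc} one must bound the scores $\wh w_j^\top x_t$ for $j>r$. Here $\wh w_j$ depends on $x_t$, and there is no eigengap to limit this dependence. BC therefore prove their oracle rate for a \emph{blockwise} variant, in which the eigenvectors applied to $x_t$ are computed without the observations near $t$. The two versions behave alike in their simulations. This leaves open whether blocking is only a device of the proof.

\subsection{Our contributions}

The answer is governed by
\begin{equation}\label{eq:rho}
\varrho_T=\frac{n\log^{2+2/\beta}T}{T},
\end{equation}
where $\beta$ is the exponent in the mixing rate and $\beta=\infty$ for serially independent data. We work with bounded $\wh r$ and under the assumptions of BC, strengthened in two ways: the idiosyncratic covariance is bounded below, and mixing means absolute regularity.

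\begin{enumerate}
\item If $\varrho_T\not\to0$, there is a one-factor model in which \eqref{eq:sc} is inconsistent in the maximum norm for all $c_w\in[1,\infty]$ at once (Proposition~\ref{prop:lower}). The blockwise variant keeps the oracle rate in this model. When $\varrho_T\ge\log T$, for instance when $n\asymp T$, the worst-case error of \eqref{eq:sc} has exact order $\sqrt{\log T}$.
\item If $\varrho_T\to0$, then \eqref{eq:sc} attains the oracle rate without blocking (Proposition~\ref{prop:upper}). The threshold is therefore exact, including the power of the logarithm.
\item The second result follows from one that involves no factor structure. If $\varrho_T\to0$ and the whitened observations are sub-exponential and mixing, then any fixed number of leading standardised scores are at most $C\log T$ at all dates, whatever the population spectrum (Proposition~\ref{prop:scores}).
\end{enumerate}
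We also show that the $O_p(\log T)$ bound of BC for the capped PC estimator cannot be improved, with or without blocking (Proposition~\ref{prop:cap}).

The threshold can be understood as follows. The tail and mixing conditions permit, about once per sample, a shock that hits all series with random signs, has size $\sqrt{\log T}$ and lasts $\log^{1/\beta}T$ periods. It adds to $\sum_tx_tx_t^\top$ a rank-one matrix of norm $n\log^{1+1/\beta}T$. This competes with sampling fluctuations of order $\sqrt{nT}$, and the ratio of the two is $\sqrt{\varrho_T}$. When the shock wins, an extra component is spread over the series but concentrated in time, which scaling does not detect. The harder task is to prove that nothing else can go wrong below the threshold.

\subsection{Relationship to the existing literature}

The closest work after BC is \citet{liao}. Using the local laws of \citet{ky}, they prove that the extra left and right singular vectors of the full data matrix are delocalised, up to factors $T^{o(1)}$, and they allow weak factors. They assume that $n/T$ has a positive finite limit different from one, that the noise is a linear transform of variables independent across series and dates, and that the noise spectrum is regular. They name serial dependence as an open direction. Proposition~\ref{prop:scores} gives delocalisation in time under serial dependence, with neither independent coordinates nor spectral regularity, in the regime $\varrho_T\to0$. Example~\ref{ex:main} shows that in their regime $n\asymp T$ it fails in this generality, even for serially independent noise with covariance tending to the identity.

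\citet{fmpw} and \citet{mm} prove local laws without independent coordinates, for independent observations whose quadratic forms concentrate. This excludes, for example, a non-degenerate common volatility, which our assumptions allow. Entrywise perturbation bounds such as those of \citet{abbe} need an eigengap. \citet{fanliao} obtain robustness to over-estimation by replacing eigenvectors with predetermined weights.

The counterexample uses the outlier mechanism of \citet{bbp}. That large observations can create spurious factors is known for heavy-tailed elliptical models \citep{hu}. In the upper bound, the trace of a resolvent just beyond an eigenvalue is related to the barrier potentials of \citet{bss} and \citet{sv}. Deleting a window around one date goes back at least to \citet{burman}, and our covariance bound adapts an argument of \citet{alpt} to mixing data. The new steps are a bound on the clustering of leading sample eigenvalues (Lemma~\ref{lem:cluster}) and the argument that converts it into a bound on the scores.

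\subsubsection*{Structure of the paper}
Section~\ref{sec:model} gives the assumptions and the results of BC that we use. Section~\ref{sec:main} states the lower and upper bounds, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semi-definite order, $|A|=(A^2)^{1/2}$ for symmetric $A$, and $\one_n$ for the vector of ones. Let $\|Z\|_{\psi_1}=\inf\{K>0:\E e^{|Z|/K}\le2\}$, and $\|y\|_{\psi_1}=\sup_{\|v\|=1}\|v^\top y\|_{\psi_1}$ for a random vector. The letters $c,C$ denote positive constants that may change between lines. Finally,
\[
\err(\wh\chi)=\max_{i\le n}\max_{t\le T}|\wh\chi_{it}-\chi_{it}|,\qquad
\omega_{n,T}=\Bigl(\sqrt{\tfrac{\log n}{T}}\vee\tfrac1{\sqrt n}\Bigr)\log T .
\]

\section{The approximate factor model}\label{sec:model}

\subsection{Model and assumptions}

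Limits are taken as $T\to\infty$ with $n=n(T)$. A model is a sequence of laws for \eqref{eq:model}, indexed by $T$, and the constants below do not depend on $T$.

\begin{assum}[Factor structure]\label{a:id}
(i) The vectors $f_t,\vep_t$ are centred, with $\E f_tf_t^\top=I_r$, $\E\vep_t\vep_t^\top=\Gamma_\vep$ and $\E f_s\vep_t^\top=0$ for all $s,t$.
(ii) The entries of $\Lambda$ are bounded, and $n^{-1}\Lambda^\top\Lambda$ converges to a positive definite matrix with distinct eigenvalues.
(iii) $c_\vep I_n\preceq\Gamma_\vep\preceq C_\vep I_n$ with $0<c_\vep\le C_\vep<\infty$.
\end{assum}

\begin{assum}[Dimensions]\label{a:nt}
$n\to\infty$ and $n=O(T^\kappa)$ for some finite $\kappa$.
\end{assum}

\begin{assum}[Tails]\label{a:tail}
$\|f_t\|_{\psi_1}$ and $\|\vep_t\|_{\psi_1}$ are bounded uniformly in $t$.
\end{assum}

For a process $(Z_t)$, let $\mix(k)$ be the maximum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+k}$ and the product of their laws.

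\begin{assum}[Absolute regularity]\label{a:mix}
The process $(f_t,\vep_t)$ satisfies $\mix(k)\le\exp(-c_0k^\beta)$ for all $k\ge1$, with $c_0>0$ and $\beta\in(0,\infty]$. The case $\beta=\infty$ means serial independence, and then $1/\beta=0$.
\end{assum}

These conditions imply Assumptions 1--4 of BC. Compared with the conditions of their blockwise result, we have added the constant $c_\vep$ and replaced strong mixing by absolute regularity. A lower bound on $\Gamma_\vep$ is also imposed by \citet{poet}, and Example~\ref{ex:deg} shows that we cannot omit it. Absolute regularity lets us separate an observation from its past and its future simultaneously.

\subsection{Oracle and blockwise estimation}

Let $\wh\chi^{\mathrm{or}}$ be the PC estimator with $\wh r=r$. Under our assumptions, Proposition~1 of BC gives
\begin{equation}\label{eq:oracle}
\err(\wh\chi^{\mathrm{or}})=O_p(\omega_{n,T}).
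\end{equation}
Call a possibly data-dependent $c_w$ \emph{admissible} if $c_w=O_p(1)$ and $\p(\nu_1=\dots=\nu_r=1)\to1$. By the eigenvector bounds in Section~2.2 of BC, every sufficiently large constant is admissible. Since $\sqrt n\|\wh w_1\|_\infty\ge1$, an admissible $c_w$ is at least one with probability tending to one.

The blockwise variant divides the dates into blocks whose length is a power of $\log T$ with exponent greater than $1/\beta$. For each block, it computes the eigenvectors without that block and its two neighbours. Proposition~3 of BC states that this variant has error $O_p(\omega_{n,T})$ for weakly stationary data, a suitable constant $c_w$ and $r<\wh r\le\bar r$ with $\bar r$ fixed. Our proofs do not use that result.

\section{Full-sample estimation when $r$ is over-estimated}\label{sec:main}

\subsection{Lower bound}

\begin{ex}[A rare, widespread shock]\label{ex:main}
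Let $r=1$ and $\Lambda=\one_n$. Fix $a\ge1$, and put $\sigma=a\sqrt{\log T}$ and $\ell=\lfloor\log^{1/\beta}T\rfloor$. Take four mutually independent i.i.d.\ sequences:
\begin{itemize}
\item $f_t$, uniform on $\{-1,1\}$;
\item $g_t\sim\mathcal N(0,I_n)$;
\item $\iota_t$, Bernoulli with mean $1/T$;
\item $u_t=(u_t',-u_t')$, with $u_t'$ uniform on $\{-1,1\}^{\lfloor n/2\rfloor}$ and a zero appended if $n$ is odd.
\end{itemize}
Define
\[
\vep_t=g_t+\sigma\sum_{s=t-\ell+1}^{t}\iota_su_s .
\]
For each $T$ the process is strictly stationary, and $\|\Gamma_\vep-I_n\|\le2\sigma^2\ell/T\to0$. In particular, the population covariance contains no weak factor.
\end{ex}

\begin{prop}\label{prop:lower}
Let $\beta\in(0,\infty]$, let $n$ satisfy Assumption~\ref{a:nt}, and suppose that $\varrho_T\ge\varrho_0>0$ along a sequence of values of $T$. Fix $\bar r\ge2$ and $K>0$. If $a$ is a sufficiently large constant, Example~\ref{ex:main} satisfies Assumptions~\ref{a:id}--\ref{a:mix} for large $T$ and, along that sequence,
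\[
\liminf\ \p\Bigl(\min_{2\le\wh r\le\bar r}\ \inf_{1\le c_w\le\infty}\err(\wh\chi^{\sca})\ge K\sqrt{\varrho_T\wedge\log T}\Bigr)\ge e^{-1}.
\]
\end{prop}

The infimum is inside the probability, so data-driven choices of $c_w\ge1$ and $\wh r\in\{2,\dots,\bar r\}$ do not help. The example meets the conditions of Proposition~3 of BC. Indeed, observations at least $\ell$ periods apart are independent, so their blocks achieve exact independence. Hence blocking cannot be removed from that proposition.

\subsection{Upper bound}

\begin{prop}\label{prop:upper}
Let Assumptions~\ref{a:id}--\ref{a:mix} hold, let $c_w$ be admissible, and let $r\le\wh r\le\bar r$ with $\bar r$ fixed and $\wh r$ possibly data-dependent.
\begin{enumerate}
\item[(i)] If $\varrho_T\to0$, then
\[
\err(\wh\chi^{\sca})=O_p(\omega_{n,T}),\qquad
\err(\wh\chi^{\pca})=O_p\Bigl(\omega_{n,T}+\log T\max_{r<j\le\wh r}\|\wh w_j\|_\infty\Bigr).
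\]
\item[(ii)] Without any condition on $\varrho_T$, $\err(\wh\chi^{\sca})=O_p(\omega_{n,T}+\sqrt{\log T})$.
\end{enumerate}
\end{prop}

Part (ii) matches Proposition~\ref{prop:lower} when $\varrho_T\ge\log T$. For the ordinary full-sample PC estimator, part (i) improves the bound $O_p(\sqrt n\log T)$ of BC by a factor of at least $\sqrt n$. The two propositions together give the threshold.

\begin{cor}
Fix $\beta\in(0,\infty]$ and a sequence $n(T)$ satisfying Assumption~\ref{a:nt}. Let $\wh r-r\ge1$ be fixed and $c_w$ admissible. The following are equivalent:
\begin{enumerate}
\item[(a)] $\err(\wh\chi^{\sca})=o_p(1)$ in every model satisfying Assumptions~\ref{a:id}--\ref{a:mix};
\item[(b)] $\err(\wh\chi^{\sca})=O_p(\omega_{n,T})$ in every such model, and $\omega_{n,T}\to0$;
\item[(c)] $n\log^{2+2/\beta}T=o(T)$,
\end{enumerate}
provided that $\log^2T=o(n)$, which is the condition for $\omega_{n,T}\to0$. Without this proviso, (c) remains equivalent to the bound $\err(\wh\chi^{\sca})=O_p(\omega_{n,T})$ holding in every such model.
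\end{cor}

\begin{rem}[Very small panels]
The proviso $\log^2T=o(n)$ qualifies every statement of consistency in this paper, including the equivalence in the abstract. Without it, the oracle rate itself does not tend to zero. The statements about rates do not need it. It holds automatically along any sequence on which $\varrho_T\ge\varrho_0$, so Proposition~\ref{prop:lower} contradicts both consistency and the oracle rate there.
\end{rem}

Proposition~\ref{prop:upper}(i) is a consequence of the following result.

\begin{prop}\label{prop:scores}
Let $x_1,\dots,x_T$ be random vectors in $\R^n$ with $\E x_tx_t^\top=\Sigma$ positive definite, $\|\Sigma^{-1/2}x_t\|_{\psi_1}\le B$, and $\mix(k)\le\exp(-c_0k^\beta)$ for some $\beta\in(0,\infty]$. Fix $\bar r\le n$ and suppose that $\varrho_T\to0$. There is a constant $C=C(\bar r,B,c_0,\beta)$ such that
\[
\p\Bigl(\max_{j\le\bar r}\max_{t\le T}\ \wh\mu_j^{-1/2}|\wh w_j^\top x_t|\le C\log T\Bigr)\to1 .
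\]
\end{prop}

Equivalently, the leading right singular vectors of the data matrix have entries at most $C\log T/\sqrt T$. The eigenvalues of $\Sigma$ may coincide, or diverge at different rates. The bound $\log T$ is attained by the first score in the model of Proposition~\ref{prop:cap} below. The condition on $\varrho_T$ cannot be weakened: the proof of Proposition~\ref{prop:lower} exhibits a second standardised score of size $T^{1/2-o(1)}$.

\begin{rem}[Idea of the proof]
Suppose that many sample eigenvalues lie just below $\wh\mu_j$. Each observation then pulls the eigenvectors towards itself, so a quadratic form in the resolvent is larger in sample than out of sample. But the two averages must nearly agree, because the whitened sample covariance is close to the identity. This limits the clustering of eigenvalues. We then take the largest score over all dates and delete a window around its date. The other scores in the window are bounded by the same maximum, and the clustering bound shows that the maximum is at most a fraction of itself plus $C\log T$.
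\end{rem}

\begin{ex}[Degenerate noise]\label{ex:deg}
In Example~\ref{ex:main}, take $\ell=1$ and delete $g_t$. Only the lower bound in Assumption~\ref{a:id}(iii) now fails. With probability tending to $e^{-1}$ there is exactly one shock $u$, and the data span the plane of $\one_n$ and $u$. Unit vectors in this plane have entries at most $2/\sqrt n$. For $\wh r=2$ and $c_w\ge2$ we get $\wh\chi^{\sca}_t=x_t$, so the error equals $\sigma$ however large $T$ is relative to $n$.
\end{ex}

\subsection{Comparison with the capped PC estimator}

The capped estimator $\wh\chi^{\mathrm{cp}}$ of \citet{bcf} replaces each $\wh w_j$ in the PC estimator by $\mathrm{cp}(\wh w_j)$, where $\mathrm{cp}$ clips every entry to $[-c_w/\sqrt n,\,c_w/\sqrt n]$. Proposition~4 of BC bounds its error by $O_p(\log T)$, and they leave refinements open. None is possible.

\begin{prop}\label{prop:cap}
Fix $c_w>1$, and let $n\to\infty$ with $n=o(T)$. There are $c>0$ and a serially independent one-factor model satisfying Assumptions~\ref{a:id}--\ref{a:mix} in which, for $\wh r=2$, $\p(\err(\wh\chi^{\mathrm{cp}})\ge c\log T)\to1$. The same holds for the blockwise capped estimator.
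\end{prop}

\section{Conclusions}\label{sec:conc}

An extra principal component can concentrate on a few series or on a few dates. Scaling deals with the first possibility and blocking with the second. Under Assumptions~\ref{a:id}--\ref{a:mix} and with $\wh r$ bounded, the oracle rate survives the removal of blocking in all models exactly when $n\log^{2+2/\beta}T=o(T)$. This is a worst-case asymptotic statement, and it supports the blockwise estimator for panels with $n$ comparable to $T$. We do not know whether the upper bound holds under strong mixing alone, or how the threshold moves when $\wh r$ grows.

\appendix

\section{Proofs of the main results}

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $T$ is sufficiently large. In this subsection we assume the conditions of Proposition~\ref{prop:scores}. Put $y_t=\Sigma^{-1/2}x_t$, $S=\sum_tx_tx_t^\top$ and $S_{-I}=\sum_{t\notin I}x_tx_t^\top$. The eigenpairs of $S$ are $(\lambda_i,w_i)=(T\wh\mu_i,\wh w_i)$. Those of a matrix called $A$ are $(\theta_i,v_i)$, in decreasing order and chosen measurably.

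For a constant $D\ge1$ to be fixed later, define
\[
b=\lceil(4c_0^{-1}\log T)^{1/\beta}\rceil,\qquad L=\lceil\log^{1/4}T\rceil,\qquad b'=b\wedge L,
\]
\[
N=n\vee\Bigl\lceil\frac{T}{\log^{3+2/\beta}T}\Bigr\rceil,\qquad \delta=\sqrt{\frac NT},\qquad \eta=\frac{Db\log^2T}{T}.
\]
Then $\mix(b)\le T^{-4}$. Since $\varrho_T\to0$ and $\delta\ge\log^{-3/2-1/\beta}T$, for every $c>0$ we have
\begin{equation}\label{eq:par}
\delta b\log T\to0,\qquad \frac{L^2}{T\eta}\le C\delta,\qquad Le^{-c\sqrt L}+L\,\mix(b')=o(\delta).
\end{equation}

The definition of $\mix$ and the triangle inequality give two decoupling facts, in total variation.
\begin{enumerate}
\item[(D1)] For $m$ successive groups of observations, separated by lags of at least $k$, the joint law is within $(m-1)\mix(k)$ of the product of the laws of the groups.
\item[(D2)] The joint law of $x_t$ and $(x_s)_{|s-t|\ge k}$ is within $3\mix(k)$ of the product of their laws.
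\end{enumerate}
For (D2), apply (D1) to the past, $x_t$ and the future, and then to the past and the future alone.

The following lemmas are proved in Appendix~\ref{sec:lemproofs}. The first is a known type of comparison between weak and strong moments; see \citet{ln}.

\begin{lem}\label{lem:quad}
If $\|y\|_{\psi_1}\le B$, $Q\succeq0$ is deterministic and $q\ge1$, then
\[
\p\bigl\{y^\top Qy>CB^2(q\tr Q+q^2\|Q\|)\bigr\}\le e^{-q}.
\]
\end{lem}

\begin{lem}\label{lem:cov}
Let $\mathcal G=\{A:(1-C_1\delta)\Sigma\preceq A/T\preceq(1+C_1\delta)\Sigma\}$, with $C_1$ a large constant. There is an event $\mathcal E$ of probability $1-O(1/T)$ on which:
\begin{enumerate}
\item[(i)] for every set $I$ of at most $2b$ dates, possibly empty, $S_{-I}\in\mathcal G$ and $\sum_{s\in I}x_s^\top S^{-1}x_s\le1/2$;
\item[(ii)] for every $Q\succeq0$ with $\tr(\Sigma Q)\le2$, $T^{-1}\sum_t(x_t^\top Qx_t-2L)_+\le\delta$.
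\end{enumerate}
\end{lem}

\begin{lem}\label{lem:det}
Let $S=A+YY^\top$ with $A$ positive definite. For $k\le n$, put $h=\sum_{i\le k}\|Y^\top w_i\|^2/\lambda_i$. If $h\le1/2$, then
\[
\theta_i\le\lambda_i\le(1+2h)\theta_i\quad(i\le k),\qquad \sum_{i\le k}\|Y^\top v_i\|^2/\theta_i\le2h .
\]
\end{lem}

\begin{lem}[Clustering of eigenvalues]\label{lem:cluster}
For every fixed $D\ge1$ and $j\le\bar r$,
\[
m_j:=\frac1T\sum_{i\ge j}\frac{\lambda_i}{(1+\eta)\lambda_j-\lambda_i}=O_p(\delta).
\]
\end{lem}

We also use the Davis--Kahan theorem in the form of Corollary~1 of \citet{yws}. If the $j$-th eigenvalue of a symmetric matrix is at distance at least $g>0$ from all the others, a symmetric perturbation $\Delta$ moves the $j$-th unit eigenvector, suitably signed, by at most $2^{3/2}\|\Delta\|/g$.

\subsection{Proof of Proposition~\ref{prop:lower}}

In this proof $c$ and $C$ do not depend on $a$, although how large $T$ must be may depend on it.

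\emph{The assumptions.} Assumption~\ref{a:id} is immediate. For a unit vector $v$ and real $q$, we have $\E\exp(qv^\top u_s)\le\exp(q^2)$. Hence
\[
\E\exp\{|v^\top\vep_t|/(2a)\}\le2e^{1/8}(1+T^{-3/4})^\ell\le4,
\]
and Jensen's inequality gives $\|\vep_t\|_{\psi_1}\le4a$. For $k\ge\ell$ we have $\mix(k)=0$. For $k<\ell$, remove from the observations after $t$ all shocks starting at dates $s\le t$. This makes them independent of the past, and changes them with probability at most $\ell/T$. Thus $\mix(k)\le2\ell/T\le T^{-1/2}\le\exp(-k^\beta/2)$.

\emph{One shock.} We now work along the given sequence, where $n\ge\sqrt T$ and $\log n\asymp\log T$. Put $\zeta=\sqrt{\varrho_T\wedge\log T}\ge\sqrt{\varrho_0}$. With probability tending to $e^{-1}$, exactly one shock meets the sample and its set of dates $J$ lies entirely in the sample. Condition on values of $(f_t,\iota_t,u_t)_t$ for which this happens. The data matrix is then
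\[
X=\one_nf^\top+\sigma u\one_J^\top+G,
\]
where $f\in\{-1,1\}^T$, $u\perp\one_n$, $\one_J$ is the indicator vector of $J$, and $G$ has i.i.d.\ standard normal entries. All bounds below hold with conditional probability tending to one, uniformly in the conditioning values.

\emph{The first two eigenvectors.} Let $\Pi=I_T-ff^\top/T$, $q=\Pi\one_J$ and $\bar x=Xf/T$. Then $\ell/2\le\|q\|^2\le\ell$, and
\[
XX^\top=T\bar x\bar x^\top+X\Pi X^\top,\qquad X\Pi=\sigma uq^\top+G\Pi .
\]
Standard Gaussian bounds give
\[
\|\bar x-\one_n\|\le C\sqrt{n/T},\qquad \|Gq\|\le2\sqrt{n\ell},\qquad \|G\Pi G^\top-(T-1)I_n\|\le C(\sqrt{nT}+n).
\]
In particular $T\wh\mu_2\le\|X\Pi X^\top\|\le C(T+n\sigma^2\ell)$. Treating $X\Pi X^\top$ as a perturbation of $T\bar x\bar x^\top$, we obtain, up to sign,
\begin{equation}\label{eq:w1}
\|\wh w_1-\one_n/\sqrt n\|\le CT^{-1/2}.
\end{equation}
Let $\wt u$ be the projection of $u$ on $\bar x^\perp$. As $\|\wt u-u\|\le C\sqrt{n/T}$,
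\[
XX^\top=(T-1)I_n+T\bar x\bar x^\top+\sigma^2\|q\|^2\,\wt u\wt u^\top+\Delta,\qquad \|\Delta\|\le C(\sqrt{nT}+n\sigma\sqrt\ell).
\]
Without $\Delta$, the second eigenvector is $\wt u/\|\wt u\|$ and its eigengap is at least $n\sigma^2\ell/4$. Therefore, up to sign,
\begin{equation}\label{eq:w2}
\Bigl\|\wh w_2-\frac{u}{\|u\|}\Bigr\|\le C\Bigl(\frac{\sqrt{T/n}}{\sigma^2\ell}+\frac1{\sigma\sqrt\ell}\Bigr)\le\frac{C}{a\zeta}=:d .
\end{equation}
Take $a$ so large that $d\le1/4$.

\emph{The scaling factors.} Let $\gamma_j=\sqrt n\|\wh w_j\|_\infty\ge1$ and $V=\operatorname{span}(\one_n,u)$. Unit vectors in $V$ have entries at most $2/\sqrt n$. The conditional law of $X$ is invariant under orthogonal maps of $\R^n$ that fix $V$ pointwise, and its non-zero singular values are almost surely simple. Thus the projection of each $\wh w_j$ on $V^\perp$ has, up to sign, a uniformly distributed direction. Writing this direction as a normalised projection of a Gaussian vector shows that its largest absolute entry is $(1+o_p(1))\sqrt{2\log n/n}$.

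By \eqref{eq:w2}, the projection has length at most $d$ for $j=2$. By \eqref{eq:w1}, \eqref{eq:w2} and orthogonality, it has length at least $0.9$ for $j\ge3$. Hence
\begin{equation}\label{eq:gamma}
\gamma_2\le2+2d\sqrt{\log n}\le C\sqrt{\log T}/\zeta,\qquad \gamma_j\ge\sqrt{\log n}\quad(3\le j\le\bar r).
\end{equation}

\emph{The error.} Let $t=\min J$. Since $\|x_t-\sigma u\|\le3\sqrt n$, \eqref{eq:w1} and \eqref{eq:w2} give
\[
|\wh w_1^\top x_t|\le4\sqrt n,\qquad |\wh w_2^\top x_t|\ge\tfrac12\sigma\sqrt n,\qquad |\wh w_j^\top x_t|\le(\sigma d+3)\sqrt n\quad(j\ge3).
\]
None of the events used so far involves $c_w$ or $\wh r$. If $c_w\ge\gamma_2$, then $\nu_2=1$ and
\[
\err(\wh\chi^{\sca})\ge n^{-1/2}|\wh w_2^\top(\wh\chi^{\sca}_t-\chi_t)|\ge\sigma/2-1\ge a\zeta/2-1 .
\]
Suppose instead that $1\le c_w<\gamma_2$. The $j$-th term of \eqref{eq:sc} has maximum norm at most $c_w^2\gamma_j^{-1}n^{-1/2}|\wh w_j^\top x_t|$, with equality for $j=2$. Using $\|\chi_t\|_\infty=1$ and \eqref{eq:gamma},
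\[
\err(\wh\chi^{\sca})\ge c_w^2\Bigl\{\frac{\sigma}{2\gamma_2}-5-\frac{\bar r(\sigma d+3)}{\sqrt{\log n}}\Bigr\}\ge c_w^2\Bigl\{ca\zeta-5-\frac{C\bar r}{\zeta}\Bigr\}.
\]
Because $\zeta\ge\sqrt{\varrho_0}$, both lower bounds exceed $K\zeta$ when $a$ is large enough. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

We have $\nu_j^{-2}\|\wh w_j\|_\infty\le c_w/\sqrt n$. So, on the event $\nu_1=\dots=\nu_r=1$,
\begin{equation}\label{eq:split}
\err(\wh\chi^{\sca})\le\err(\wh\chi^{\mathrm{or}})+\frac{\bar rc_w}{\sqrt n}\max_{r<j\le\bar r}\max_{t\le T}|\wh w_j^\top x_t| .
\end{equation}
The same bound holds for $\wh\chi^{\pca}$, with $\max_{r<j\le\wh r}\|\wh w_j\|_\infty$ in place of $c_w/\sqrt n$.

(i) Here $\Sigma=\Lambda\Lambda^\top+\Gamma_\vep$. By Assumptions~\ref{a:id}(iii) and~\ref{a:tail},
\[
\|v^\top x_t\|_{\psi_1}\le C(\|\Lambda^\top v\|+\|v\|)\le C(v^\top\Sigma v)^{1/2},
\]
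so Proposition~\ref{prop:scores} applies. The $(r+1)$-th eigenvalue of $\Sigma$ is at most $C_\vep$, and so $\wh\mu_{r+1}\le2C_\vep$ on $\mathcal E$. The maximum in \eqref{eq:split} is therefore $O_p(\log T)$, and \eqref{eq:oracle} gives the claim.

(ii) For $j>r$, the vector $\wh w_j$ is orthogonal to $\wh\chi_t^{\mathrm{or}}$. Thus
\[
|\wh w_j^\top x_t|\le\|x_t-\wh\chi_t^{\mathrm{or}}\|\le\|\vep_t\|+\sqrt n\,\err(\wh\chi^{\mathrm{or}}).
\]
Lemma~\ref{lem:quad} gives $\max_t\|\vep_t\|=O_p(\sqrt{n\log T}+\log T)$. Substitute in \eqref{eq:split}. \qed

\subsection{Proof of Proposition~\ref{prop:scores}}

Constants $C$ in this proof do not depend on $D$. Let $I_t=\{s:|s-t|<b\}$.

\emph{Step 1: out-of-sample bounds.} Fix a deterministic $A\in\mathcal G$, so that $\Sigma\preceq2A/T$. For $j\le\bar r$ and $z\ge(1+\eta)\theta_j$, the matrix
\[
\Sigma^{1/2}\Bigl(\sum_{i\ge j}\frac{v_iv_i^\top}{z-\theta_i}\Bigr)\Sigma^{1/2}
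\]
has trace at most $2T^{-1}\sum_{i\ge j}\theta_i/(z-\theta_i)$ and norm at most $2/(T\eta)$. Similarly, $\Sigma^{1/2}(\sum_{i\le\bar r}v_iv_i^\top/\theta_i)\Sigma^{1/2}$ has trace at most $2\bar r/T$. By Lemma~\ref{lem:quad} with $q=3\log T$, each of the following fails with probability at most $T^{-3}$:
\begin{align}
\sum_{i\le\bar r}\frac{(v_i^\top x_t)^2}{\theta_i}&\le\frac{C\log^2T}{T},\label{eq:out1}\\
\sum_{i\ge j}\frac{(v_i^\top x_t)^2}{z-\theta_i}&\le C\Bigl(\frac{\log T}{T}\sum_{i\ge j}\frac{\theta_i}{z-\theta_i}+\frac{\log^2T}{T\eta}\Bigr).\label{eq:out2}
\end{align}
Apply \eqref{eq:out2} at the $O(\log T)$ points $z_l=(1+2^l\eta)\theta_j\le4\theta_j$, $l\ge0$. Between $z_l$ and $z_{l+1}$, each denominator changes by a factor of at most two. After doubling $C$, \eqref{eq:out2} therefore holds for all $z\in[(1+\eta)\theta_j,4\theta_j]$ simultaneously.

Now use (D2) with $k=b$, a union bound over $t$, and Lemma~\ref{lem:cov}(i). With probability tending to one, $\mathcal E$ holds, and \eqref{eq:out1}--\eqref{eq:out2} hold with $A=S_{-I_t}$ for all $t$, all $j\le\bar r$ and all such $z$. We work on this event.

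\emph{Step 2: the largest score.} Let
\[
M=\max_{j\le\bar r}\max_{t\le T}\ T(w_j^\top x_t)^2/\lambda_j,
\]
and fix $(j,t)$ attaining the maximum. Write $\lambda=\lambda_j$, $w=w_j$ and $A=S_{-I_t}$. Let $Y$ have columns $x_s$, $s\in I_t$, so that $S=A+YY^\top$. Define $h$ as in Lemma~\ref{lem:det} with $k=\bar r$. Lemma~\ref{lem:cov}(i) and the definition of $M$ give
\begin{equation}\label{eq:h}
h\le1/2,\qquad Th\le2b\bar rM .
\end{equation}

Put $\alpha_i=v_i^\top w$. Then $\sum_i\theta_i\alpha_i^2\le\lambda$ and $\|Y^\top w\|^2\le\lambda h$. The eigenvector equation reads $(\lambda-\theta_i)\alpha_i=v_i^\top YY^\top w$, and so $\sum_i(\lambda-\theta_i)\alpha_i^2=\|Y^\top w\|^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:det},
\[
\Bigl|\sum_{i<j}(\lambda-\theta_i)\alpha_i^2\Bigr|
\le\|Y^\top w\|\Bigl(\sum_{i<j}\theta_i\alpha_i^2\Bigr)^{1/2}\Bigl(\sum_{i<j}\frac{\|Y^\top v_i\|^2}{\theta_i}\Bigr)^{1/2}\le\sqrt2\,\lambda h .
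\]
With $z=(1+\eta)\lambda$, it follows that
\begin{equation}\label{eq:energy}
\sum_{i\ge j}(z-\theta_i)\alpha_i^2\le\lambda(\eta+3h).
\end{equation}
Lemma~\ref{lem:det} shows that $z\in[(1+\eta)\theta_j,4\theta_j]$. Also, $\theta_i\le\lambda_i$ for all $i$, so $T^{-1}\sum_{i\ge j}\theta_i/(z-\theta_i)\le m_j$.

Split $w^\top x_t=\sum_i\alpha_i\,v_i^\top x_t$ into the terms with $i<j$ and those with $i\ge j$. Apply the Cauchy--Schwarz inequality with weights $\theta_i$ to the former and weights $z-\theta_i$ to the latter. From \eqref{eq:out1}, \eqref{eq:out2} and \eqref{eq:energy},
\[
M\le C\log^2T+CT(\eta+3h)\Bigl(m_j\log T+\frac{\log^2T}{T\eta}\Bigr).
\]
Insert \eqref{eq:h} and $T\eta=Db\log^2T$. For a constant $C_2\ge1$ independent of $D$,
\[
M\le C_2\log^2T+C_2(D\log^2T+M)\Bigl(b\log T\max_{j\le\bar r}m_j+\frac1D\Bigr).
\]
Choose $D=4C_2$. By Lemma~\ref{lem:cluster} and \eqref{eq:par}, $b\log T\max_jm_j=o_p(1)$. With probability tending to one, the last bracket is then at most $1/(2C_2)$, and $M\le(2C_2+D)\log^2T$. \qed

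\section{Further proofs}

\subsection{Proofs of the lemmas in Section~\ref{sec:prelim}}\label{sec:lemproofs}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $g$ be a standard Gaussian vector independent of $y$. Conditioning first on $y$ and then on $g$,
\[
c\sqrt q\,\bigl(\E\|Q^{1/2}y\|^q\bigr)^{1/q}\le\bigl(\E|g^\top Q^{1/2}y|^q\bigr)^{1/q}\le CBq\,\bigl(\E\|Q^{1/2}g\|^q\bigr)^{1/q}.
\]
By Gaussian concentration, the last moment is at most $\sqrt{\tr Q}+C\sqrt{q\|Q\|}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
We take $\mathcal E$ to be the intersection of the events below, whose failure probabilities sum to $O(1/T)$. First, Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:norm}
\max_t\|y_t\|^2\le CN\log T .
\end{equation}

Theorem~2 of \citet{alpt} states the following. For $m\ge N$ independent vectors $y_t\in\R^N$ with $\|y_t\|_{\psi_1}\le B$, where $B\ge1$, with probability at least $1-e^{-\sqrt N}$, all unit vectors $v$ and non-empty index sets $J$ satisfy
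\[
\Bigl(\sum_{t\in J}(v^\top y_t)^2\Bigr)^{1/2}\le CB\max\Bigl\{\sqrt{|J|}\log\frac{2m}{|J|},\sqrt N\Bigr\}+6\max_t\|y_t\| .
\]
Embed $\R^n$ in $\R^N$ and split the dates into $b$ residue classes modulo $b$. Each class has size $m\asymp T/b$, so $m\ge N$ by \eqref{eq:par}. By (D1), the inequality holds in all classes outside an event of probability $be^{-\sqrt N}+T^{-3}$.

In a given class, take $J=\{t:(v^\top y_t)^2>L\}$. If $J$ is non-empty, \eqref{eq:norm} gives
\[
\sum_{t\in J}\{(v^\top y_t)^2-L\}\le CN\log T+|J|\{C\log^2(2m/|J|)-L\}.
\]
The last term is positive only if $|J|/m\le2e^{-c\sqrt L}$. Since $x\log^2(2/x)\le C\sqrt x$ on $(0,1]$, it is at most $Cme^{-c\sqrt L}$. Summing over the classes and using \eqref{eq:par},
\begin{equation}\label{eq:ui}
\sup_{\|v\|=1}\frac1T\sum_t\{(v^\top y_t)^2-L\}_+\le C\delta^2b\log T+Ce^{-c\sqrt L}=o(\delta).
\end{equation}
If $\tr(\Sigma Q)\le2$, then $x_t^\top Qx_t/2$ is at most a convex combination of terms $(v^\top y_t)^2$, with unit vectors and weights not depending on $t$. So (ii) follows from \eqref{eq:ui} by convexity.

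For (i), fix a unit vector $v$ and let $Z_t=(v^\top y_t)^2\wedge L$. Then $\E Z_t=1-o(\delta)$. The $Z_t$ have bounded fourth moments, so Davydov's inequality gives $|\mathrm{Cov}(Z_s,Z_t)|\le C\mix(|s-t|)^{1/2}$ for $s\ne t$. The sum of $Z_t$ over a block of at most $b$ consecutive dates is thus bounded by $bL$ and has variance at most $Cb$.

By (D1), at a cost of $T^{-3}$ in probability we may treat the odd-numbered blocks of $(y_t)$ as independent, and likewise the even-numbered ones. Bernstein's inequality bounds the deviation of each of the two sums from its mean by $C(\sqrt{TN}+bLN)\le C\delta T$, with failure probability $2e^{-3N}$. Take a union bound over a $1/4$-net of the sphere with at most $9^n$ points, and add \eqref{eq:ui}. This gives $\|T^{-1}\sum_ty_ty_t^\top-I_n\|\le C\delta$.

Finally, \eqref{eq:norm} gives $T^{-1}\sum_{s\in I}\|y_s\|^2\le C\delta^2b\log T=o(\delta)$ whenever $|I|\le2b$. Both claims in (i) follow.
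\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $W=(w_1,\dots,w_k)$, $V=(v_1,\dots,v_k)$ and $h'=\sum_{i\le k}\|Y^\top v_i\|^2/\theta_i$. For $Q\succeq0$ we have $\det(I+Q)\ge1+\tr Q$, and $\det(I-Q)\ge1-\tr Q$ if $\tr Q\le1$. By Cauchy interlacing,
\[
\prod_{i\le k}\lambda_i\ge\det(V^\top SV)\ge(1+h')\prod_{i\le k}\theta_i,\qquad
\prod_{i\le k}\theta_i\ge\det(W^\top AW)\ge(1-h)\prod_{i\le k}\lambda_i .
\]
Hence $1+h'\le\prod_{i\le k}(\lambda_i/\theta_i)\le(1-h)^{-1}\le1+2h$. Each ratio is at least one, because $A\preceq S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Fix $j$. For positive definite $A$, define
\[
z(A)=(1+\eta)\theta_j,\qquad \phi(A)=1\wedge\bigl\{\eta^{-1}\log(\theta_{j-1}/\theta_j)-3\bigr\}_+,
\]
with $\phi\equiv1$ if $j=1$. When $\phi(A)>0$, we have $\theta_i\ge(1+3\eta)\theta_j$ for $i<j$. Exactly $j-1$ eigenvalues then exceed $z(A)$, and
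\begin{equation}\label{eq:dist}
|z(A)-\theta_i|\ge\eta\,(\theta_i\vee\theta_j)\quad\text{for all }i .
\end{equation}
In this case put
\[
R(A)=\{z(A)I_n-A\}^{-1},\qquad p(A)=T^{-1}\tr\{AR(A)\},\qquad m(A)=T^{-1}\tr\{A|R(A)|\}.
\]
Then $|p(A)|\le m(A)$ and, by \eqref{eq:dist},
\begin{equation}\label{eq:mp}
m(A)-p(A)=\frac2T\sum_{i<j}\frac{\theta_i}{\theta_i-z(A)}\le\frac{2j}{T\eta}=o(\delta).
\end{equation}
Define also
\[
\xi(A,x)=\frac{x^\top|R(A)|x}{m(A)},\qquad
F(A,x)=\phi(A)\,\frac{x^\top R(A)x-p(A)}{m(A)}\,\mathbb I\{\xi(A,x)\le L\}.
\]
Set $\xi=F=0$ if $\phi(A)=0$ or $A\notin\mathcal G$. Note that $|F(A,x)|\le L+1$ always, and $|F(A,x)|\le\phi(A)(L+1)$ on $\mathcal G$. In this proof we use the short windows $I_t'=\{s:|s-t|<b'\}$, and write $A_t=S_{-I_t'}$.

\emph{Step 1: $F$ is nearly centred out of sample.} For a deterministic $A\in\mathcal G$ with $\phi(A)>0$, treat the positive and negative parts of $R(A)$ separately to get
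\begin{equation}\label{eq:tr}
\tr\{\Sigma|R(A)|\}\le2m(A),\qquad |\tr\{\Sigma R(A)\}-p(A)|\le2C_1\delta\,m(A).
\end{equation}
By Lemma~\ref{lem:quad}, $\xi=\xi(A,x_t)$ satisfies $\E[(\xi+1)\mathbb I\{\xi>L\}]\le Ce^{-c\sqrt L}$. Hence $|\E F(A,x_t)|\le C\delta$ for every deterministic $A$. By (D2) with $k=b'$ and \eqref{eq:par},
\begin{equation}\label{eq:centred}
|\E F(A_t,x_t)|\le C\delta,\qquad L\,\p\{\xi(A_t,x_t)>L\}\le C\delta .
\end{equation}

\emph{Step 2: comparison with the full sample.} Work on $\mathcal E$, so that $S$ and all $A_t$ lie in $\mathcal G$. Let $\psi(q)=q/(1+q_+)$. This function is concave on $\R$, and $|\psi(q)|\le|q|$.

If $\phi(S)>0$, write $z,R,p,m$ for the values at $S$, and set
\[
H_t=\phi(S)\,\frac{\psi(x_t^\top Rx_t)-p}{m},\qquad \tau_t'=\frac{z}{Tm}\sum_{s\in I_t'}\|Rx_s\|^2 .
\]
Otherwise set $H_t=\tau_t'=0$. Let $\xi_t=\xi(S,x_t)$, so that $|H_t|\le\phi(S)(\xi_t+1)$, and let
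\[
\tau_t=\tau_t'+\frac1\eta\sum_{s\in I_t'}\sum_{i\le j}\frac{(w_i^\top x_s)^2}{\lambda_i},\qquad
\pi_t=1\wedge\bigl[\tau_t+\mathbb I\{\xi(A_t,x_t)>L\}\bigr].
\]
We claim that
\begin{equation}\label{eq:claim}
F(A_t,x_t)\le H_t+C\pi_t(L+\xi_t).
\end{equation}
This is clear if $\pi_t\ge1/20$. So assume that $\tau:=\tau_t<1/20$ and $\xi(A_t,x_t)\le L$. Write $A=A_t$ and $S=A+YY^\top$, where $Y$ has columns $x_s$, $s\in I_t'$. Lemma~\ref{lem:det} with $k=j$ gives
\begin{equation}\label{eq:move}
\theta_i\le\lambda_i\le(1+2\eta\tau)\theta_i\quad(i\le j),\qquad\text{and so}\qquad|\phi(A)-\phi(S)|\le2\tau .
\end{equation}
If one of $\phi(A),\phi(S)$ vanishes, both are at most $2\tau$ and \eqref{eq:claim} follows. Assume that both are positive.

Put $\wt R=(zI_n-A)^{-1}$. By \eqref{eq:dist} and \eqref{eq:move}, $0\le z-z(A)\le4\tau|z(A)-\theta_i|$ for all $i$. The commuting matrices $\wt R$ and $R(A)$ therefore have eigenvalues of matching signs, and
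\begin{equation}\label{eq:shift}
|\wt R-R(A)|\preceq5\tau|R(A)| .
\end{equation}
Let $P=Y^\top RY$. By \eqref{eq:dist} applied to $S$, $\sum_{i<j}\|Y^\top w_i\|^2/(\lambda_i-z)\le\tau$, so $P\succeq-\tau I$. The Woodbury identity yields
\begin{equation}\label{eq:wood}
\wt R=R-RY(I+P)^{-1}Y^\top R,\qquad Y^\top\wt RY=I-(I+P)^{-1}.
\end{equation}
As $I+P$ is positive definite, $[(I+P)^{-1}]_{tt}\ge1/(1+P_{tt})$, where $P_{tt}=x_t^\top Rx_t$. Consequently
\begin{equation}\label{eq:optimism}
x_t^\top\wt Rx_t\le\frac{P_{tt}}{1+P_{tt}}\le\psi(x_t^\top Rx_t).
\end{equation}

Next we compare the traces. We have $\tr(SR)=z\tr R-n$ and $\tr(A\wt R)=z\tr\wt R-n$. So \eqref{eq:wood} gives
\[
0\le p-T^{-1}\tr(A\wt R)\le2\tau_t'm\le2\tau m .
\]
For $i<j$, \eqref{eq:dist} and \eqref{eq:move} give $\lambda_i-\theta_i\le2\tau(\lambda_i-z)$. Hence $\theta_i/(\theta_i-z)=\{1+O(\tau)\}\lambda_i/(\lambda_i-z)$. Adding twice these terms, as in \eqref{eq:mp}, shows that $T^{-1}\tr(A|\wt R|)=m+O(\tau m)$. With \eqref{eq:shift}, we conclude that
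\[
m(A)=m+O(\tau m),\qquad p(A)=p+O(\tau m).
\]
The same comparison, in which $p-T^{-1}\tr(A\wt R)\le m/10$ and the terms with $i<j$ only increase, gives $m(A)\ge m/2$. Combining these estimates with \eqref{eq:shift}, \eqref{eq:optimism} and $\xi(A,x_t)\le L$,
\[
\frac{x_t^\top R(A)x_t-p(A)}{m(A)}\le\frac{\psi(x_t^\top Rx_t)-p}{m}+C\tau(L+\xi_t).
\]
Multiplying by $\phi(A)=\phi(S)+O(\tau)$ proves \eqref{eq:claim}.

\emph{Step 3: averaging over dates.} Each date lies in at most $2b'$ windows, and $\sum_s(w_i^\top x_s)^2=\lambda_i$. When $\phi(S)>0$, we also have $\sum_s\|Rx_s\|^2=\tr(SR^2)\le\|R\|Tm$ and $z\|R\|\le2/\eta$. Thus, by \eqref{eq:par},
\[
\frac LT\sum_t\tau_t\le\frac{2(j+2)b'L}{T\eta}\le C\delta .
\]
Moreover, $\pi_t(L+\xi_t)\le3L\pi_t+(\xi_t-2L)_+$. By \eqref{eq:tr} and Lemma~\ref{lem:cov}(ii), the last term has average at most $\delta$ over $t$.

Since $T^{-1}\sum_tx_t^\top Rx_t=p$, Jensen's inequality gives
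\[
\frac1T\sum_tH_t\le\phi(S)\frac{\psi(p)-p}{m}=-\phi(S)\frac{p_+^2}{(1+p_+)m},
\]
where the right side is read as zero if $\phi(S)=0$. Average \eqref{eq:claim} over $t$, take expectations on $\mathcal E$, and use \eqref{eq:centred}. The complement of $\mathcal E$ contributes $O(L/T)$ to $\E F(A_t,x_t)$. We obtain
\[
\E\Bigl[\mathbb I_{\mathcal E}\,\phi(S)\,\frac{p_+^2}{(1+p_+)m}\Bigr]\le C\delta .
\]
If $\phi(S)=1$ and $m>\delta$, then $m/2\le p\le m$ by \eqref{eq:mp}, and the fraction is at least $(m\wedge1)/8$. As $m_j\le m$, Markov's inequality gives
\begin{equation}\label{eq:gapcase}
m_j\,\mathbb I\{\phi(S)=1\}=O_p(\delta).
\end{equation}

\emph{Step 4: induction on $j$.} For $j=1$, \eqref{eq:gapcase} is the assertion. If $j\ge2$ and $\phi(S)<1$, then $\lambda_{j-1}\le e^{4\eta}\lambda_j$. For $i\ge j$ this implies
\[
(1+\eta)\lambda_{j-1}-\lambda_i\le(1+\eta)\lambda_j-\lambda_i+5\eta\lambda_j\le6\{(1+\eta)\lambda_j-\lambda_i\},
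\]
and so $m_j\le6m_{j-1}$. Together with \eqref{eq:gapcase}, this completes the induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}

Let $p=1/(1+4c_w^2)$. Let $v\perp\one_n$ be the unit vector that takes one positive value on the first $\lfloor pn\rfloor$ coordinates and one negative value on the rest. Multiplied by $\sqrt n$, these values tend to $2c_w$ and $-1/(2c_w)$. Capping asymptotically halves the positive entries and leaves the others unchanged. Hence
\begin{equation}\label{eq:capv}
n^{-1/2}\one_n^\top\mathrm{cp}(v)\to-pc_w,\qquad \liminf\|\mathrm{cp}(v)\|\ge1/2 .
\end{equation}
Take $\Lambda=\one_n$, i.i.d.\ Laplace factors of unit variance and, independently of them, i.i.d.\ $\vep_t\sim\mathcal N(0,I_n+vv^\top)$. Assumptions~\ref{a:id}--\ref{a:mix} hold. Let $t^*$ maximise $|f_t|$. Then $|f_{t^*}|/\log T\to2^{-1/2}$ in probability, and $\|\vep_{t^*}\|=O_p(\sqrt n)$.

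Let $\mathcal T$ be the set of dates from which the eigenvectors applied to $x_{t^*}$ are computed. For either version of the estimator, $\mathcal T$ depends only on the factors and omits a polylogarithmic number of dates at most. So $s_f:=\sum_{t\in\mathcal T}f_t^2=T(1+o_p(1))$. With $\bar x=s_f^{-1}\sum_{t\in\mathcal T}f_tx_t$,
\[
\sum_{t\in\mathcal T}x_tx_t^\top=s_f\,\bar x\bar x^\top+W,\qquad \|\bar x-\one_n\|=o_p(\sqrt n).
\]
Given the factors, $W$ is Wishart with $|\mathcal T|-1$ degrees of freedom and scale $I_n+vv^\top$. As $n=o(T)$, we have $\|W/T-I_n-vv^\top\|=o_p(1)$. Replacing $v$ by its projection on $\bar x^\perp$ changes it by $o_p(1)$. The Davis--Kahan theorem then shows that the first two eigenvectors are within $o_p(1)$ of $\pm\one_n/\sqrt n$ and $\pm v$.

The map $\mathrm{cp}$ is odd, is $1$-Lipschitz in the Euclidean norm, and fixes $\one_n/\sqrt n$. Therefore
\[
\bigl\|\wh\chi^{\mathrm{cp}}_{t^*}-\chi_{t^*}-f_{t^*}\,\mathrm{cp}(v)\,\mathrm{cp}(v)^\top\one_n\bigr\|=o_p(\sqrt n\log T).
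\]
The claim follows from \eqref{eq:capv} and $\|\cdot\|_\infty\ge n^{-1/2}\|\cdot\|$. \qed

\end{document}
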